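# A Critical Angle for the Reference Basis in Alignment-Based Anderson Acceleration of SCF Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Alignment-based Anderson acceleration of the self-consistent field (SCF) iteration removes the basis ambiguity of a unitarily invariant nonlinear eigenvector problem (NEPv) by rotating each eigenbasis toward a reference basis $M$. We ask whether the choice of $M$ can destroy local convergence. Consider complex NEPv whose SCF Jacobian contracts the Frobenius norm by a factor $\rho<1$, and let $\theta$ be the largest canonical angle between $M$ and the solution. We show that there is a critical angle $\theta_*$, the same for every window size, with $\cos\theta_*=\rho/(1+\sqrt{1-\rho^2})$. For $\theta<\theta_*$, the method converges locally provided its mixing coefficients are bounded. For $\theta>\theta_*$, every window size, and sufficiently large dimension, there is such an NEPv whose solution is a nondegenerate global energy minimizer and is unstable: some stored windows arbitrarily close to it are carried a fixed distance away, with bounded coefficients. For runs started from a single matrix we prove stalling, not divergence. For a Haar-random $M$, the outcome is governed by the Hilbert–Schmidt norm $\nu$ of the Jacobian. With $k$ eigenvectors and bounded coefficients, the solution is attracting with probability at least $\exp(-c_k\nu^2/(8(1-\rho)))$ in every dimension, while the worst-case probability is at most $e^{-\nu^2/8}$ however small $\rho$ is. Since $c_1=1$, the two bounds meet for $k=1$ as $\rho\to0$.

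**Keywords:** SCF iteration, eigenvector nonlinearity, Anderson acceleration, basis alignment, canonical angles

## 1 Introduction

We consider the NEPv of finding $X\in\mathbb C^{n,k}$ with orthonormal columns such that

$$H(X)X=X\Lambda, \tag{1}$$

where $H(X)$ is Hermitian, $H(XQ)=H(X)$ for unitary $Q$, and $\Lambda$ carries the $k$ smallest eigenvalues of $H(X)$. An SCF step replaces $X$ by an eigenbasis for those eigenvalues. This basis is determined only up to a unitary factor, which has to be fixed before iterates can be mixed by Anderson acceleration (AA) [1].

Lu, Werner, and Bai [8, Algorithm 3] fix it by replacing each eigenbasis $Y$ with $[\![Y]\!]_M$, the orthonormal basis of $\operatorname{range}(Y)$ nearest to a reference $M$. Their theory requires only that $Y^HM$ be nonsingular. Their experiments use a random $M$, with results similar to those of AA on the Grassmannian. They leave the convergence analysis open, including the influence of the parameterization.

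The reference has no effect on the subspaces generated by plain SCF, but it changes the inner product in which AA selects its coefficients. The purpose of this paper is to determine how far $M$ may be from the solution before this matters, and what is risked by drawing it at random.

Toth and Kelley [10] proved local convergence of AA with bounded coefficients when the map contracts in the norm of the least-squares problem. For linear contractions, Lerman and Zhang [7] recently bounded the convergence factor by the numerical radius. They emphasized its dependence on the inner product and showed that AA can be slower than the plain iteration. Quartz, Liu, and De Sterck [9] constructed global contractions on which AA diverges through nonlinear effects; the instability found below is already present in the linearization. Weighted and sketched least-squares norms are studied in [3, 6, 12]. We are not aware of earlier work on the role of the reference basis.

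**Contributions.** Assume that the SCF Jacobian $J$ has operator norm at most $\rho\in(0,1)$, and let $\theta$ be the largest canonical angle between $M$ and the solution. Define $\theta_*(\rho)\in(0,\pi/2)$ by

$$\cos\theta_*(\rho)=\frac{\rho}{1+\sqrt{1-\rho^2}} . \tag{2}$$

- For $\theta<\theta_*$, aligned AA with bounded coefficients converges locally for every window size $m$ (Theorem 1). For $\rho=0.99$ this allows about $30^\circ$, whereas comparing norms and applying [10] allows about $8^\circ$. For linear maps, this part can also be deduced from [7].
- For every $\theta>\theta_*$, every $m$, and $n\ge 2k+m$, we construct an NEPv with $H$ affine in $XX^H$ whose global energy minimizer is unstable (Theorem 2). Thus the angle (2) cannot be enlarged by storing more iterates.
- A Haar-random reference lies within the critical angle only with exponentially small probability. For a fixed NEPv, we nevertheless bound the probability of attraction from below, independently of $n$ and $m$, using the Hilbert–Schmidt norm of $J$. The bound is sharp for $k=1$ as $\rho\to0$ (Theorem 3).

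Stability here refers to AA as an iteration on windows of $m+1$ iterates, as in [4]. We do not claim that typical runs fail. For a single starting matrix, we show that (2) is the exact threshold for stalling at the second step (Proposition 1).

**Organization.** Section 2 derives the metric induced by alignment. Section 3 establishes the critical angle, Section 4 treats random references, and Section 5 concludes.

**Notation.** The set of $n\times k$ matrices with orthonormal columns is $\mathbb U^{n,k}$, and $\operatorname{orth}(A)=A(A^HA)^{-1/2}$. We assume $n\ge2k$. Matrix spaces are real vector spaces with $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}(A^HB)$, and $\|\cdot\|$ is the Frobenius norm. For real-linear operators on these spaces, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$ are the operator and Hilbert–Schmidt norms. We write $\mathbf D$ for the Fréchet derivative and set $K(\kappa)=(\kappa+\kappa^{-1})/2$.

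## 2 Local Model of Alignment-Based Anderson Acceleration

### 2.1 The Aligned SCF Map

Let $X^*$ solve (1), let $[X^*,X_\perp]$ be unitary, and put $V=\mathbb C^{n-k,k}$.

**Assumption 1.** $H$ is continuously differentiable near $X^*$ in $\mathbb C^{n,k}$, and $\lambda_k(H(X^*))<\lambda_{k+1}(H(X^*))$.

For $X$ near $X^*$, the eigenspace selected by SCF is $\operatorname{range}(X^*+X_\perp F(X))$, where $F$ is as smooth as $H$. The *SCF Jacobian* is the operator $JZ=\mathbf DF(X^*)[X_\perp Z]$ on $V$; compare [2]. With $\Lambda^*=X^{*H}H(X^*)X^*$ and $\Lambda_\perp=X_\perp^HH(X^*)X_\perp$, it is determined by

$$\Lambda_\perp(JZ)-(JZ)\Lambda^*=-X_\perp^H\,\mathbf DH(X^*)[X_\perp Z]\,X^* . \tag{3}$$

Let $M\in\mathbb U^{n,k}$ with $X^{*H}M$ nonsingular. Replacing $M$ by $MQ$ multiplies all iterates by $Q$, so we may assume

$$M=X^*C+X_\perp US,\qquad C\succ0,\quad S=(I-C^2)^{1/2},\quad U\in\mathbb U^{n-k,k}. \tag{4}$$

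The smallest eigenvalue of $C$ is $\cos\theta$. The aligned SCF map is $g=\iota\circ F$, where $\iota(Z)=[\![\operatorname{orth}(X^*+X_\perp Z)]\!]_M$, and $g(X^*)=X^*$.

With residuals $R_j=g(X_j)-X_j$, a step of AA($m$) is

$$X_{i+1}=\sum_{j=i-m}^i\alpha_j\,g(X_j),\qquad \text{where real } \alpha_j \text{ with } \sum_j\alpha_j=1 \text{ minimize } \Big\|\sum_{j=i-m}^i\alpha_jR_j\Big\|. \tag{5}$$

A *run* is a sequence satisfying (5). A *capped run* minimizes under the additional constraint $\sum_j|\alpha_j|\le c_\alpha$, as in [7]. An ordinary run whose coefficients obey this bound is also a capped run.

**Definition 1.**

(i) $X^*$ is *attracting with factor* $q<1$ if, for every cap $c_\alpha\ge1$ and every $\hat q\in(q,1)$, there is a constant $c$ such that all capped runs with $\delta_0=\max_{0\le j\le m}\|X_j-X^*\|$ sufficiently small satisfy $\|X_i-X^*\|\le c\,\hat q^{\,i}\delta_0$.

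(ii) $X^*$ is *unstable* if there is a run $(X_i)_{i\le0}$ with unique and uniformly bounded coefficients such that $X_0\ne X^*$ and $X_i\to X^*$ as $i\to-\infty$.

Part (i) covers the usual start from one matrix with shorter initial windows, since the first $m$ capped steps enlarge the error by at most a constant factor. In part (ii), windows arbitrarily close to $X^*$ lead to the same $X_0$, both without a cap and under every large cap. An unstable solution is therefore not attracting.

### 2.2 The Metric Induced by Alignment

**Lemma 1.** *We have $\mathbf D\iota(0)[Z]=LZ:=X_\perp Z+X^*\Omega(Z)$, where $\Omega=\Omega(Z)$ is the skew-Hermitian solution of*

$$C\Omega+\Omega C=Z^HUS-SU^HZ. \tag{6}$$

*Moreover:*

*(i) $G=\mathbf Dg(X^*)$ has its range in that of $L$, and $GL=LJ$.*

*(ii) $\|\Omega(Z)\|\le\tan\theta\,\|U^HZ\|$.*

*(iii) Let $v$ be a unit eigenvector of $C$ for $\cos\theta$, and let $u=Uv$. If $z\in\mathbb C^{n-k}$ satisfies $U^Hz\in\operatorname{span}(v)$, then $\Omega(zv^H)=-\mathrm i\tan\theta\,\operatorname{Im}(u^Hz)\,vv^H$.*

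*Proof.* To first order, $\iota(Z)=(X^*+X_\perp Z)(I+\Omega)$ with $\Omega$ skew-Hermitian. The matrix $\iota(Z)^HM$ is Hermitian, and its first-order term is $-\Omega C+Z^HUS$. This gives (6).

Unitary invariance implies $\mathbf DF(X^*)[X^*\Omega]=0$, so (i) follows from $G=L\,\mathbf DF(X^*)$. The operator $\Omega\mapsto C\Omega+\Omega C$ is self-adjoint with eigenvalues at least $2\cos\theta$, while the right side of (6) has norm at most $2\sin\theta\,\|U^HZ\|$. This proves (ii). Substitution in (6) gives (iii). ∎

To first order, the least-squares problem in (5) is thus posed on $V$ in the inner product

$$\langle Z,Z'\rangle_M=\langle LZ,LZ'\rangle=\langle Z,Z'\rangle+\langle\Omega(Z),\Omega(Z')\rangle .$$

The second term measures a rotation of the basis and is absent from Grassmannian AA.

## 3 The Critical Angle

Observe that $\theta<\theta_*(\rho)$ is equivalent to $\rho K(\sec\theta)<1$.

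### 3.1 Convergence below the Critical Angle

Let $\|J\|_{\rm op}\le\rho<1$, let $b=\|\Omega J\|_{\rm op}$, and set

$$q=\min\Big\{\rho K(\sec\theta),\ \tfrac12\big(\rho+\sqrt{\rho^2+b^2}\,\big)\Big\}. \tag{7}$$

**Lemma 2.** *If $y,y'\in V$ satisfy $\|y\|_M^2\le\langle y,Jy'\rangle_M$, then $\|y\|\le q\|y'\|$.*

*Proof.* Write $\langle\cdot,\cdot\rangle_M=\langle W\cdot,\cdot\rangle$ and $\kappa=\sec\theta$. By Lemma 1(ii), the spectrum of $W$ lies in $[1,\kappa^2]$. As in the usual proof of the Kantorovich inequality, $(W-I)(\kappa^2I-W)\succeq0$ gives

$$(1+\kappa^2)\|y\|_M^2\ge\|Wy\|^2+\kappa^2\|y\|^2\ge2\kappa\|Wy\|\,\|y\|.$$

The hypothesis gives $\|y\|_M^2\le\rho\|Wy\|\,\|y'\|$. Hence $\|y\|\le\rho K(\kappa)\|y'\|$.

The hypothesis also gives $\|y\|^2+\|\Omega(y)\|^2\le\rho\|y\|\,\|y'\|+b\|\Omega(y)\|\,\|y'\|$. Therefore $\|y\|^2\le\rho\|y\|\,\|y'\|+b^2\|y'\|^2/4$, and solving this inequality yields the second bound. ∎

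**Theorem 1 (Local convergence).** *Let Assumption 1 hold and $\|J\|_{\rm op}\le\rho<1$. If $\theta<\theta_*(\rho)$ or $b^2<4(1-\rho)$, then $q<1$, and $X^*$ is attracting with factor $q$ for every $m\ge1$.*

*Proof.* Each condition makes one entry of (7) smaller than $1$. Fix $c_\alpha$ and $\hat q\in(q,1)$. All little-$o$ terms below are uniform as the iterates involved approach $X^*$.

By Lemma 1(i), $G-I$ is invertible. Since $R_j=(G-I)(X_j-X^*)+o(\|X_j-X^*\|)$, errors and residuals have comparable norms. Put $\bar R_i=\sum_j\alpha_jR_j$. Linearizing (5) with bounded coefficients gives

$$R_{i+1}=G\bar R_i+o\Big(\max_{i-m\le j\le i}\|R_j\|\Big). \tag{8}$$

For $i\ge2m+2$, let $\mu_i=\max_{i-2m-2\le j\le i}\|R_j\|$. By (8), the residuals $R_{i-m-1},\dots,R_i$ lie within $o(\mu_i)$ of the range of $L$, and hence so do $\bar R_{i-1}$ and $\bar R_i$. Set $y_j=X_\perp^H\bar R_j$. Since $X_\perp^HLZ=Z$,

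$$\bar R_i=Ly_i+o(\mu_i),\qquad R_i=LJy_{i-1}+o(\mu_i),\qquad R_{i+1}=LJy_i+o(\mu_i).$$

The feasible coefficients form a convex set containing the choice that selects $R_i$. Optimality therefore gives $\|\bar R_i\|^2\le\langle\bar R_i,R_i\rangle$, that is,

$$\|y_i\|_M^2\le\langle y_i,Jy_{i-1}\rangle_M+o(\mu_i^2).$$

Both $y_i/\mu_i$ and $y_{i-1}/\mu_i$ have norm at most $c_\alpha$. By Lemma 2 and compactness, for each $\varepsilon>0$ there is a neighborhood of $X^*$ in which

$$\|y_i\|\le q\|y_{i-1}\|+\varepsilon\mu_i,\qquad \|R_{i+1}\|\le\gamma\|y_i\|+\varepsilon\mu_i,\qquad \gamma=\|LJ\|_{\rm op}. \tag{9}$$

Choose $\varepsilon$ with $\varepsilon(\gamma+1)\hat q^{-2m-3}\le1-q/\hat q$. Suppose that

$$\|y_{i-1}\|\le a\hat q^{\,i-1}\qquad\text{and}\qquad\|R_j\|\le(\gamma+1)a\hat q^{\,j-1}\quad(j\le i).$$

Then $\varepsilon\mu_i\le(1-q/\hat q)\,a\hat q^{\,i}$, and (9) gives the same bounds with $i+1$ in place of $i$. By (8), they hold for $i=2m+2$ with $a$ a fixed multiple of $\delta_0$. For small $\delta_0$ they also keep the run in the required neighborhood, which completes the induction. ∎

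### 3.2 A Growing Run of the Linearized Method

We next show that the constant $K$ is sharp along an entire run. The residuals will be clustered around a vector $r$, on hyperplanes whose points of least weighted norm are about $K$ times longer than $r$ in the Euclidean norm.

**Lemma 3.** *Let $m\ge1$, $t>0$, $\kappa=\sqrt{1+t^2}$, and $1/K(\kappa)<\rho<1$. Equip $\mathbb R^{m+1}$ with $(x,y)=x^Ty+t^2x_1y_1$. There are a real matrix $A$, a number $\Gamma>1$, and vectors $r_i$, $i\in\mathbb Z$, such that:*

*(i) $\|A\|<\rho$, and $A$ has $m+1$ distinct positive eigenvalues;*

*(ii) $r_{i+m+1}=\Gamma r_i$, and any $m+1$ consecutive $r_i$ are linearly independent;*

*(iii) $r_{i+1}=A\bar r_i$, where $\bar r_i$ minimizes $(x,x)$ over the affine hull of $r_{i-m},\dots,r_i$;*

*(iv) $(z,Az)>(z,z)$ for some $z$.*

*Proof.* Write $K=K(\kappa)$ and define

$$z=\frac{\kappa^{-1}e_1+e_2}{\sqrt2},\qquad r=\frac{\sqrt2\,(\kappa e_1+e_2)}{1+\kappa^2}.$$

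Direct calculation gives $(z,z)=(z,r)=1$, $(r,r)<2$, and

$$(2z-r,x)=\frac{z^Tx}{\|z\|^2}\ \text{ for all }x,\qquad\frac{\|r\|}{\|z\|}=\frac1K,\qquad\frac{z^Tr}{\|z\|^2}=\frac1{K^2}. \tag{10}$$

*Choice of coordinates.* If $(\beta,r)=0$ and $\beta\neq0$, then

$$(\beta,z)^2=\Big(\beta,\,z-\frac r{(r,r)}\Big)^2\le\Big(1-\frac1{(r,r)}\Big)(\beta,\beta)<\tfrac12(\beta,\beta).$$

Thus $[\beta,\beta']=(\beta,\beta')-2(\beta,z)(\beta',z)$ is positive definite on the hyperplane $(\beta,r)=0$. Choose a $[\cdot,\cdot]$-orthogonal basis $\beta_0,\dots,\beta_{m-1}$ of this hyperplane with $[\beta_j,\beta_j]=j+1$. The basis dual to $z,\beta_0,\dots,\beta_{m-1}$ with respect to $(\cdot,\cdot)$ has the form $r,u_0,\dots,u_{m-1}$. Put $u_m=0$.

*The run.* For small $\eta,\delta>0$, set $\Gamma=(1-\eta\delta)^{-1}$ and, for $0\le j\le m$,

$$r_j=r+\delta u_j,\qquad s_j=\sum_{l<j}\beta_l,\qquad n_j=z-\eta s_j,\qquad y_j=\frac{n_j}{(n_j,n_j)}.$$

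Extend the $r_j$ by $r_{i+m+1}=\Gamma r_i$, so that (ii) holds.

For $0\le l\le m$, the product $(n_j,r_l)$ equals $\Gamma^{-1}$ if $l<j$ and equals $1$ otherwise. Hence the window $r_j,\dots,r_m,\Gamma r_0,\dots,\Gamma r_{j-1}$ has affine hull $\{x:(n_j,x)=1\}$, and $\bar r_{m+j}=y_j$. The $y_j$ form a basis, so we can define $A$ by $Ay_j=\Gamma r_j$. This gives (iii) for $m\le i\le2m$, and then for all $i$ by scaling. Since $y_0=z$, we have $(z,Az)=\Gamma$, which proves (iv).

*The norm.* Write $A=\Gamma(r\phi^T+\delta A_1)$, where $\phi^Ty_j=1$ and $A_1y_j=u_j$. Both $\phi$ and $A_1$ are independent of $\delta$. The equations for $\phi$ read

$$\phi^Tz=1,\qquad \phi^Ts_j=2(z,s_j)-\eta(s_j,s_j)\quad(1\le j\le m).$$

As $\eta\to0$, the functional $\phi^T$ therefore tends to $(2z-r,\cdot)$. By (10), $\|r\phi^T\|\to1/K$ and $\phi^Tr\to1/K^2$.

*The eigenvalues.* The vectors $w_j=(y_j-y_{j+1})/\eta$, $0\le j<m$, span the kernel of $\phi^T$. Let $A_{22}$ be the trailing $m\times m$ block of $A_1$ in the basis $r,w_0,\dots,w_{m-1}$. In this basis $r\phi^T=\operatorname{Diag}(\phi^Tr,0,\dots,0)$. For fixed small $\eta$ and $\delta\to0$, the eigenvalues of $A$ are thus $\phi^Tr+O(\delta)$ and $\delta(\mu+o(1))$, where $\mu$ runs over the eigenvalues of $A_{22}$.

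Apply the functionals $(\beta_l,\cdot)$, which annihilate $r$, to $\eta A_1w_j=u_j-u_{j+1}$. This gives $\eta\,\mathcal G A_{22}=T_0$, where $\mathcal G_{lj}=(\beta_l,w_j)$ and $T_0$ is unit lower bidiagonal. As $\eta\to0$, we have $w_j\to\beta_j-2(z,\beta_j)z$, so $\mathcal G\to\operatorname{Diag}(1,\dots,m)$. Hence $\eta A_{22}$ tends to a triangular matrix with diagonal $1,\frac12,\dots,\frac1m$.

Simple real eigenvalues of a real matrix remain real under small real perturbations. Choosing first $\eta$ and then $\delta$ small proves (i). ∎

### 3.3 Instability beyond the Critical Angle

The following lemma transfers this run to the nonlinear method. It uses the Lyapunov–Perron argument for unstable manifolds, after rescaling at $X^*$.

**Lemma 4.** *Let Assumption 1 hold with $H$ twice continuously differentiable, and let $A$ and $(\cdot,\cdot)$ be as in Lemma 3. Suppose that a real-linear map $\mathcal I:\mathbb R^{m+1}\to V$ satisfies*

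$$J\mathcal I=\mathcal IA,\qquad\|\mathcal Ix\|_M^2=(x,x). \tag{11}$$

*Then $X^*$ is unstable for AA($m$).*

*Proof.* Put $E_i=L\mathcal I(A-I)^{-1}r_i$. By Lemma 1(i), $(G-I)E_i=L\mathcal Ir_i$. By (11) and Lemma 3, $(E_i)$ is a run of AA($m$) for the linear map $G$. Its least-squares problems have full rank, and $E_{i+m+1}=\Gamma E_i$.

Define $g_s(E)=(g(X^*+sE)-X^*)/s$ and $g_0=G$. This map is continuously differentiable in $(s,E)$. Let $\Phi(s,w)$ be the window obtained from a window $w$ by $m+1$ steps of AA($m$) for $g_s$. By the full-rank property, $\Phi$ is continuously differentiable near $(0,w_*)$, where $w_*=(E_0,\dots,E_m)$. Also $\Phi(0,w_*)=\Gamma w_*$.

Let $s_j=s_0\Gamma^j$ for $j\le0$. The windows $X^*+s_j(w_*+v_j)$, placed consecutively, form a run for $g$ if

$$v_{j+1}=\Gamma^{-1}\Phi(s_j,w_*+v_j)-w_*=:Tv_j+h(s_j,v_j),\qquad j<0. \tag{12}$$

Here $T=\Gamma^{-1}\partial_w\Phi(0,w_*)$, $h(s,0)=O(s)$, and $\partial_vh(s,v)\to0$ as $(s,v)\to0$.

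Choose $\lambda\in(1,\Gamma)$ different from the moduli of the eigenvalues of $T$. Let $P_<$ and $P_>$ be the spectral projectors for moduli below and above $\lambda$. On sequences with norm $\sup_{j\le0}\lambda^{-j}\|v_j\|$, the operator

$$(\mathcal Sf)_j=\sum_{l<j}T^{j-1-l}P_<f_l-\sum_{l=j}^{-1}T^{j-1-l}P_>f_l$$

is bounded and solves $v_{j+1}-Tv_j=f_j$. Since $\lambda<\Gamma$, the sequence $h(s_j,0)$ has norm $O(s_0)$. For small $s_0>0$, the map $v\mapsto\mathcal S\big(h(s_j,v_j)\big)_j$ is therefore a contraction of a small ball into itself.

Its fixed point solves (12). The resulting run tends to $X^*$ backward in time and does not end at $X^*$. Its coefficients are unique and stay close to the periodic coefficients of the linear run. ∎

It remains to realize the Jacobian by an NEPv that comes from energy minimization.

**Lemma 5.** *Let $N\in\mathbb C^{n-k,n-k}$ be diagonalizable with eigenvalues in $[0,1)$. There is an NEPv with $H$ affine in $XX^H$ that satisfies Assumption 1 and has $JZ=NZ$. Moreover, $2H(X)X$ is the gradient of an energy whose unique minimizer on the Grassmannian is $\operatorname{range}(X^*)$, and this minimizer is nondegenerate.*

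*Proof.* Write $N=P\Delta P^{-1}$ with $\Delta$ diagonal. Set $D=(PP^H)^{-1}$ and $B=DN=P^{-H}\Delta P^{-1}$, so that $0\preceq B\prec D$. With $X_2=X_\perp^HX$ and $Y=X_\perp^HXX^HX^*$, define

$$H(X)=X_\perp DX_\perp^H-X_\perp BYX^{*H}-X^*Y^HBX_\perp^H,\qquad f(X)=\operatorname{tr}(X_2^HDX_2)-\operatorname{tr}(Y^HBY).$$

Then $\nabla f(X)=2H(X)X$, $\Lambda^*=0$, and $\Lambda_\perp=D\succ0$. Equation (3) becomes $D(JZ)=BZ$, so $JZ=NZ$.

For $X\in\mathbb U^{n,k}$, we have $Y=X_2(X^HX^*)$, and the second factor has spectral norm at most $1$. Hence $f(X)\ge\operatorname{tr}(X_2^H(D-B)X_2)$. Since $f(X^*)=0$, this proves uniqueness and nondegeneracy. ∎

**Theorem 2 (Instability).** *Let $0<\rho<1$, $m\ge1$, and $n\ge2k+m$. Let $X^*,M\in\mathbb U^{n,k}$ have largest canonical angle $\theta\in(\theta_*(\rho),\pi/2)$. There is an NEPv as in Lemma 5, with $\|J\|_{\rm op}<\rho$, for which $X^*$ is unstable under AA($m$) aligned to $M$.*

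*Proof.* Since $\rho K(\sec\theta)>1$, Lemma 3 supplies $A$ for $t=\tan\theta$. Take $u$ and $v$ from Lemma 1(iii). Because $n-k\ge k+m$, there is $\mathcal Z\in\mathbb U^{n-k,m+1}$ with first column $\mathrm iu$ and all other columns orthogonal to $\operatorname{range}(U)$.

Apply Lemma 5 to $N=\mathcal ZA\mathcal Z^H$, and put $\mathcal Ix=\mathcal Zxv^H$. Then $\|J\|_{\rm op}\le\|A\|<\rho$ and $J\mathcal I=\mathcal IA$. Lemma 1(iii) gives $\Omega(\mathcal Ix)=-\mathrm i\,t\,x_1vv^H$. Thus (11) holds, and Lemma 4 applies. ∎

### 3.4 Runs from a Single Starting Matrix

The algorithm in [8] starts from one aligned matrix $X_0$, sets $X_1=g(X_0)$, and lets the window grow to its full length. The critical angle also governs a form of stagnation for these runs, related to the stagnation of GMRES discussed in [11].

**Proposition 1.**

*(i) For the NEPv of Theorem 2, there are aligned starts arbitrarily close to $X^*$ for which $X_1=\dots=X_{m+1}$ and $R_1\ne0$. With unlimited memory, these runs remain at $X_1$ forever.*

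*(ii) If Assumption 1 holds, $\|J\|_{\rm op}\le\rho$, and $\theta<\theta_*(\rho)$, then no aligned start sufficiently close to $X^*$ has $X_2=X_1$ and $R_1\ne0$.*

*Proof.* For $X_0=\iota((J-I)^{-1}y)$ with $y$ small, we have $R_0=Ly+o(\|y\|)$ and $R_1=LJy+o(\|y\|)$. Hence

$$\langle R_0,R_1-R_0\rangle=\langle y,Jy\rangle_M-\|y\|_M^2+o(\|y\|^2). \tag{13}$$

For (i), take $y=s\mathcal Ix$, where $x\ne0$ moves along a path from the vector $z$ of Lemma 3(iv) to an eigenvector of $A$. For every small $s>0$, (13) changes sign along the path and so vanishes at some point. There $R_1\ne0$ and $R_1\ne R_0$, because $A$ and $A-I$ are invertible. The point $R_0$ has least norm on the line through $R_0$ and $R_1$. As long as $X_0$ remains in the window, every minimizer thus has $\alpha_0=1$, and the next iterate is $g(X_0)=X_1$.

For (ii), note that $X_2-X_1=\alpha_1R_1$, so stalling forces $\alpha_1=0$ and makes (13) vanish. However, Lemma 2 with $y'=y$ gives $\langle y,Jy\rangle_M<\|y\|_M^2$ for all $y\ne0$. By compactness, (13) is negative for small $y\neq0$. ∎

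**Remark 1 (Real NEPv).** Over $\mathbb R$, let $c_a$ and $s_a$ be the cosines and sines of the canonical angles $\theta_1\le\dots\le\theta_k$, and let $v_a$ be the corresponding eigenvectors of $C$. In this eigenbasis, (6) reads

$$\Omega_{ab}=\frac{s_b(U^TZ)_{ba}-s_a(U^TZ)_{ab}}{c_a+c_b}.$$

For $k=1$, this vanishes and the reference plays no role. For $k\ge2$, Theorems 1 and 2 hold with $\theta$ defined by

$$\tan^2\theta=\frac{2(s_{k-1}^2+s_k^2)}{(c_{k-1}+c_k)^2},$$

where Theorem 2 now needs $n\ge2k+2m$. Indeed, Lemma 1(ii) follows from the Cauchy–Schwarz inequality on each pair $a\ne b$. For Theorem 2, choose $\mathcal Z_1,\mathcal Z_2$ with first columns $Uv_k,Uv_{k-1}$, and with their remaining $2m$ columns orthonormal and orthogonal to $\operatorname{range}(U)$. Then (11) holds for

$$N=\mathcal Z_1A\mathcal Z_1^T+\mathcal Z_2A\mathcal Z_2^T,\qquad \mathcal Ix=\frac{s_k\mathcal Z_1xv_{k-1}^T-s_{k-1}\mathcal Z_2xv_k^T}{\sqrt{s_{k-1}^2+s_k^2}} .$$

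## 4 Random Reference Bases

Let $M$ be Haar distributed on $\mathbb U^{n,k}$. This is the complex counterpart of the real Gaussian choice in [8]. Invariance under unitary transformations of $\operatorname{range}(X_\perp)$ shows that $U$ in (4) is Haar distributed and independent of $C$.

The squared sines $x_a$ of the canonical angles follow the Jacobi density, proportional to $\prod_ax_a^{n-2k}\prod_{a<b}(x_a-x_b)^2$ on $[0,1]^k$; see [5, Chapter 3]. Its integral over $[0,x]^k$ scales as $x^{k(n-k)}$. Hence

$$\mathbb P(\tan^2\theta<\tau)=(1+1/\tau)^{-k(n-k)}. \tag{14}$$

In particular, $\theta<\theta_*$ has probability only $(\sin\theta_*)^{2k(n-k)}$. A fixed NEPv, however, is affected only by the action of $\Omega$ on the range of its Jacobian, which leads to a dimension-free estimate.

**Theorem 3 (Random reference).** *Let $c_1=1$ and $c_k=2k^2$ for $k\ge2$.*

*(a) Let Assumption 1 hold with $\|J\|_{\rm op}\le\rho<1$ and $\|J\|_{\rm HS}\le\nu$. With probability at least*

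$$\exp\Big(-\frac{c_k\,\nu^2}{8(1-\rho)}\Big),$$

*the solution is attracting for every $m\ge1$.*

*(b) Let $k,m\ge1$ and $\nu,\varepsilon>0$. For every sufficiently large $n$, there is an NEPv as in Lemma 5, with $\|J\|_{\rm op}\le\varepsilon$ and $\|J\|_{\rm HS}\le\nu$, whose solution is unstable under AA($m$) with probability at least $1-e^{-\nu^2/8}-\varepsilon$.*

*Proof.* (a) Let $(Z_j)$ be a real orthonormal basis of $V$. By Lemma 1(ii),

$$b^2\le\|\Omega J\|_{\rm HS}^2\le\xi\tan^2\theta,\qquad\xi=\sum_j\|U^HJZ_j\|^2 .$$

Since $\mathbb E\,UU^H=\frac k{n-k}I$, we have $\mathbb E\xi\le k\nu^2/(n-k)$. For $k=1$, Lemma 1(iii) lets us use $\xi=\sum_j(\operatorname{Im}U^HJZ_j)^2$ instead, which halves the expectation. In both cases $\xi$ is independent of $\theta$, and $k(n-k)\,\mathbb E\xi\le c_k\nu^2/2$. By (14), the bound $1+x\le e^x$, and Jensen's inequality,

$$\mathbb P\big(b^2<4(1-\rho)\big)\ge\mathbb E\Big(1+\frac\xi{4(1-\rho)}\Big)^{-k(n-k)}\ge\exp\Big(-\frac{c_k\nu^2}{8(1-\rho)}\Big).$$

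Theorem 1 now applies.

(b) Let $t$ be large. Since $1/K(\sqrt{1+t^2})<2/t$, Lemma 3 supplies $A$ with $\|A\|<2/t\le\varepsilon$. Put $\ell=\lfloor\nu^2t^2/(8k)\rfloor$. For $n-k\ge(m+1)\ell$, apply Lemma 5 to $N=(A\otimes I_\ell)\oplus0$. Then

$$\|J\|_{\rm op}\le\varepsilon,\qquad\|J\|_{\rm HS}^2=2k\ell\|A\|^2\le\nu^2 .$$

This NEPv does not depend on $M$.

Let $v_1,\dots,v_{k-1},v$ be orthonormal eigenvectors of $C$, with $v$ belonging to $\cos\theta$. The frame $Uv_1,\dots,Uv_{k-1},u=Uv$ is Haar distributed and independent of $C$. Split the leading $(m+1)\ell$ entries of each frame vector into $m+1$ blocks in $\mathbb C^\ell$. Let $p$ be the first block of $u$, and let $\mathcal W\subset\mathbb C^\ell$ be the orthogonal complement of all the other blocks. Almost surely, $\dim\mathcal W=\ell'=\ell-k(m+1)+1$. Let $p_{\mathcal W}$ be the projection of $p$ onto $\mathcal W$, and put $\beta=\|p_{\mathcal W}\|^2$.

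Suppose that $\beta\tan^2\theta\ge t^2$. Choose the phase of $w=e^{\mathrm i\varphi}p_{\mathcal W}/\|p_{\mathcal W}\|$ so that $\tan\theta\,\operatorname{Im}(p^Hw)=t$. Define $\mathcal Ix=(x\otimes w)v^H$, padding with zeros. Then $J\mathcal I=\mathcal IA$ and $U^H(x\otimes w)=x_1(p^Hw)v$. By Lemma 1(iii), (11) holds, so $X^*$ is unstable by Lemma 4.

It remains to estimate the probability of this event. Condition on the first $k-1$ frame vectors, and let $\mathcal W_0$ be the orthogonal complement of their blocks. Then $u$ is a normalized complex Gaussian vector in a space of dimension $n-2k+1$ that contains $\mathbb C^{m+1}\otimes\mathcal W_0$. Before normalization, its $m+1$ blocks have independent standard Gaussian projections onto $\mathcal W_0$, and the last $m$ of these determine $\mathcal W$. Hence, as $n\to\infty$, $(n-k)\beta$ converges in distribution to a Gamma variable $\chi$ of shape $\ell'$ and unit scale. By (14),

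$$\mathbb P(\beta\tan^2\theta<t^2)=\mathbb E(1+\beta/t^2)^{-k(n-k)}\longrightarrow\mathbb E\,e^{-k\chi/t^2}=(1+k/t^2)^{-\ell'} .$$

The last expression tends to $e^{-\nu^2/8}$ as $t\to\infty$. Choose first $t$ and then $n$ large. ∎

**Remark 2.** Fix $k=1$ and any $m$. Over all dimensions and all NEPv with $\|J\|_{\rm op}\le\rho$ and $\|J\|_{\rm HS}\le\nu$, the worst-case probability of attraction lies between $e^{-\nu^2/(8(1-\rho))}$ and $e^{-\nu^2/8}$. For every $k$, taking $\nu$ large in (b) gives NEPv on which SCF converges arbitrarily fast, yet a random reference makes the solution unstable with probability arbitrarily close to one.

**Remark 3.** For the Gross–Pitaevskii NEPv $H(x)=A_f+\gamma\operatorname{Diag}(|x|^2)$, equation (3) gives

$$\|J\|_{\rm HS}^2\le8\gamma^2\|x^*\|_\infty^4\sum_{j\ge2}(\lambda_j-\lambda_1)^{-2},$$

where the $\lambda_j$ are the eigenvalues of $H(x^*)$. The sum stays bounded in $n$ if the gaps grow uniformly like $j^{2/d}$ with $d\le3$, as they do for a Schrödinger operator on a bounded $d$-dimensional domain. If $\gamma\|x^*\|_\infty^2$ also stays bounded and $\rho<1$ is fixed, the guarantee in (a) does not deteriorate under mesh refinement.

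## 5 Concluding Remarks

For NEPv whose SCF Jacobian contracts the Frobenius norm, we determined the exact angle up to which a reference basis guarantees that the solution attracts aligned AA with bounded coefficients. This angle does not depend on the window size. For a random reference, the worst-case probability of attraction is controlled by the Hilbert–Schmidt norm of the Jacobian.

The results favor an approximate solution as the reference. Since

$$K(\sec\theta)=1+\frac{(1-\cos\theta)^2}{2\cos\theta}=1+\frac{\theta^4}{8}+O(\theta^6),$$

even a rough approximation leaves the guaranteed convergence factor almost unchanged.

Several questions remain open. We have not proved that a run with finite memory, started from a single matrix, can diverge beyond the critical angle. Nor have we determined the size of the set of windows that are carried away from the solution. The boundary case $\theta=\theta_*$ and the best constant $c_k$ for $k\ge2$ are also undecided.
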